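# A Grade Threshold, up to an Absolute Factor, for Uniqueness in the Eco-Driving Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the fixed-time eco-driving problem with Ohmic losses and a positive lower velocity bound. Padilla, Weiland and Donkers stated that its Euler discretization has a unique global minimum under a mild curvature condition. We show that this statement is false and prove a replacement. We identify an explicit scale Φ that depends only on the vehicle and the velocity bounds. If the road resistance (grade plus rolling) is below a small absolute multiple of Φ, every trip has exactly one stationary point, whatever its duration and the road curvature. The same holds after discretization, for step sizes that are small enough for the given road and trip. In continuous time, the bound is optimal up to an absolute factor. The absolute constants are not optimized. We also give a fully explicit test for trips whose mean velocity exceeds both boundary velocities.**

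***Index Terms*—Automotive control, optimal control, nonconvex optimization.**

## I. INTRODUCTION

The energy that a vehicle spends on a trip depends on how its velocity is scheduled along the road. Finding the best schedule, known as eco-driving, is a nonconvex optimal control problem. Methods based on the minimum principle or on sequential quadratic programming return stationary points, so it matters whether such a point must be the global optimum.

Most guarantees rest on convex relaxation, as in [2]. Moehle [3] proves that a relaxation is tight for a model without grade in which the destination may be overshot. Heuts and Donkers [4] give an exactness theorem for networks of buffers and converters. Their eco-driving instance is sampled in distance and bounds the trip time only from above. For trains, uniqueness is known when the cost is mechanical work [5]. The closest work is that of Padilla, Weiland and Donkers [1], whose model combines varying grade, friction and Ohmic losses, and an exact arrival time. Their Theorem 1 asserts that the discretized problem has a unique global minimum, and its proof asserts that there is only one stationary point.

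This paper makes three contributions. First, we disprove that theorem, for every step size and on roads arbitrarily close to level (Section III). Second, for a positive lower velocity bound, we prove that a sufficiently small road resistance guarantees a single stationary point, in continuous time and for sufficiently fine discretizations (Section IV). The bound is independent of the trip and of the road curvature. It also covers trips on which arriving early would save energy, so that the arrival time cannot be relaxed to a deadline. Third, we show that in continuous time this bound is optimal up to an absolute factor, simultaneously in all parameters (Section V).

## II. PROBLEM FORMULATION

We use the model of [1]:

$$
\begin{aligned}
\min\ &\int_0^T(\beta_0v^2+\beta_1vu+\beta_2u^2)\,dt\\
\text{subject to }\ & m\dot v=u-\sigma_dv^2-mg\phi(s),\quad \dot s=v,\quad \underline v\le v\le\bar v,\\
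&(s,v)(0)=(s_o,v_o),\quad (s,v)(T)=(s_f,v_f).
\end{aligned}\tag{1}
$$

Here $s$, $v$ and $u$ are position, velocity and force, and $\phi=\sin\alpha+c_r\cos\alpha$ is the resistance of a road with grade $\alpha(s)$. Throughout,

$$m,g,\sigma_d,c_r,\beta_2>0,\qquad \beta_0,\beta_1\ge0,\qquad 0<\underline v<\bar v<\infty .$$

A *road* is any bounded $C^2$ function $\phi$. It comes from an actual grade whenever $\|\phi\|_\infty<1$. A *trip* is a choice of $T$ and boundary data with $v_o,v_f\in[\underline v,\bar v]$ and mean velocity $V=(s_f-s_o)/T\in(\underline v,\bar v)$. For other data, (1) has at most one feasible point.

Put

$$G=g\phi,\quad \Gamma=\|G\|_\infty,\quad \sigma=\frac{\sigma_d}{m},\quad b=\frac{\beta_0}{\beta_2m^2},\quad c=\frac{\beta_1\sigma_d}{\beta_2m^2},$$

$$W(s,v)=(b+2\sigma G(s))v^2+cv^3+\sigma^2v^4,\qquad K(v)=b+3cv+6\sigma^2v^2 .$$

As in [1], we eliminate $u$ and discard total derivatives. After division by $\beta_2m^2$, the cost becomes

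$$J_0(v)=\int_0^T\big(w^2+W(s,v)\big)dt,\qquad w=\dot v+G(s). \tag{2}$$

The feasible profiles $v$ form a closed convex set $\mathcal F_0\subset H^1(0,T)$.

For $\tau=T/N$, we identify samples $v_0,\dots,v_N$ with their piecewise linear interpolant and set $s_i=s_o+\tau(v_0+\dots+v_{i-1})$. Let $\hat v,\hat s$ equal $v_i,s_i$ on $[i\tau,(i+1)\tau)$. The *Euler problem*, which is problem (16) of [1], minimizes

$$J_\tau(v)=\int_0^T\big((\dot v+G(\hat s))^2+W(\hat s,\hat v)\big)dt \tag{3}$$

over the set $\mathcal F_\tau$ defined by the velocity bounds and the boundary conditions. For $\tau=0$, hats have no effect. Minimizers exist on nonempty feasible sets, by coercivity and weak lower semicontinuity.

A profile $v\in\mathcal F_\tau$ is *stationary* if $J_\tau'(v)(\tilde v-v)\ge0$ for all $\tilde v\in\mathcal F_\tau$. It then satisfies

$$J_\tau'(v)h=\kappa\int\hat h\,dt-\int h\,d\mu \tag{4}$$

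for test functions $h$ on $(0,T)$, or their interpolants if $\tau>0$. The measure $\mu$ is nonnegative on $\{v=\bar v\}$, nonpositive on $\{v=\underline v\}$, and zero elsewhere. For $\tau>0$ these are the KKT conditions. For $\tau=0$, take $\kappa=J_0'(v)\chi$, where $\chi$ is a bump of unit mass supported where neither bound is active. The remaining distribution has a sign on each of $\{v<\bar v\}$ and $\{v>\underline v\}$, so it is a measure.

A profile is *interior* if it never meets a velocity bound.

## III. UNIQUENESS IN RELATION TO DISCRETIZATION

Theorem 1 of [1] claims uniqueness for the Euler problem whenever $\beta_2>0$ and $1+\tau^2G'(s_i)\ne0$. Its proof infers from the invertibility of the costate recursion that only one choice of costates meets the boundary conditions. This inference fails, because the shooting map need not be injective.

To produce two *global* minimizers, we adapt the classical cut-locus argument of Riemannian geometry.

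**Lemma 1.** *Fix $T,s_o,v_o$, and either $\tau=0$ or $\tau=T/N$ with $N\ge3$. Let $G^\theta$, $\theta\in[0,1]$, be smooth functions that depend continuously on $\theta$ in $C^2$. Suppose that $1+\tau^2(G^\theta)'$ never vanishes and that $G^0$ is a nonnegative constant. Let $v^\theta$ be an interior stationary point for $G^\theta$ and its own terminal data, continuous in $\theta$ (in $C^2$ if $\tau=0$). If $v^1$ is not a global minimizer, then some trip on some $G^\theta$ has at least two global minimizers.*

*Proof.* Suppose that all minimizers are unique. Extend the families to $\theta\in\mathbb R$, keeping them constant on each side of $[0,1]$.

Consider data $(\theta,s_f,v_f)$ that admit an interior feasible profile. Any competitor can be mixed with that profile and then corrected to fit nearby data. Compactness, lower semicontinuity and uniqueness therefore make the minimizer continuous, in the uniform norm, at such data. In particular, the set $\Theta$ of those $\theta$ for which $v^\theta$ is the minimizer is closed. It contains $0$, since the cost is convex for $G^0$.

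An interior stationary point is determined by $\theta$ and two numbers $\pi(v)$.

- For $\tau=0$, take $\pi(v)=(\dot v(0),\ddot v(0))$. The Euler–Lagrange equation gives $v^{(3)}$ as a smooth function of $(s,v,\dot v)$, affine in $\dot v$. It also bounds interior minimizers in $H^3$, so their uniform convergence implies $C^2$ convergence.
- For $\tau>0$, take $\pi(v)=(v_1,v_2)$ and put $s_{N+1}=s_N+\tau v_N$. Stationarity in $s_i$, $2\le i<N$, is an affine equation for $s_{i+2}$ with coefficient $2\tau^{-3}(1+\tau^2G'(s_i))\neq0$.

Let $\theta_0\in\Theta$. Near the data of $v^{\theta_0}$, the minimizer $v$ is interior. Thus $(\theta,s_f,v_f)\mapsto(\theta,\pi(v))$ is continuous and injective there. By invariance of domain, its image is open and contains $(\theta,\pi(v^\theta))$ for $\theta$ near $\theta_0$. Hence $\Theta$ is open. It follows that $1\in\Theta$, a contradiction. ∎

**Theorem 1.** *For all vehicle parameters and velocity bounds as in Section II, every $\tau>0$ and every $\eta>0$, there are a smooth road with $|\phi-c_r|,|\phi'|,|\phi''|\le\eta$ and a trip for which the Euler problem has at least two global minimizers. In particular, Theorem 1 of [1] is false.*

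*Proof.* We use a ripple that resonates with the sampling, as in the Frenkel–Kontorova model. Fix $V\in(\underline v,\bar v)$ and a small $d>0$. Take

$$G^\theta(s)=gc_r+\theta d\cos\frac{2\pi s}{V\tau},\qquad s_o=0,\qquad v^\theta\equiv V .$$

At all sampled positions, $G^\theta$ has the same value and zero derivative, so $v^\theta$ is stationary.

For $\theta=1$, perturb $s_i$ in the direction $x_i=\chi(i/N)$, where $0\ne\chi\in C_c^\infty(0,1)$. Put $h_i=(x_{i+1}-x_i)/\tau$. Half the second derivative of the cost is

$$\tau\sum_i\Big[\frac{(h_{i+1}-h_i)^2}{\tau^2}+\big(K(V)+2\sigma G(0)\big)h_i^2+\big(G(0)+\sigma V^2\big)G''(0)\,x_i^2\Big].$$

The first two terms contribute $O(1/N)$, while the last is negative and of order $N$. So $v^1$ is not a minimizer for large $N$, and Lemma 1 applies. ∎

## IV. A UNIQUE SOLUTION TO THE ECO-DRIVING PROBLEM

We first remove the derivatives of the road from the optimality conditions. We then reduce uniqueness to the positivity of a quadratic form, and finally prove that positivity.

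### A. Reduction of the Optimality Conditions

Along a profile, and for a constant $\lambda$, write

$$p=\frac wv,\qquad \gamma=\frac Gv,\qquad e=\sigma G,\qquad B=b+2cv+3\sigma^2v^2-\frac{\lambda}{v^2},\qquad \Omega=v(p^2+B).$$

The next lemma lowers the order of the optimality conditions by conservation of the Hamiltonian. This is a standard device for monotone extremals of second-order Lagrangians; compare [6].

**Lemma 2.** *If $v$ is stationary for $J_0$, then $\dot v$ is Lipschitz, $\mu$ is a bounded function with $\mu\dot v=0$, and for some constant $\lambda$,*

$$\dot v=v(p-\gamma),\qquad 2\dot p=B-p^2+2e+\mu/v. \tag{5}$$

*The second equation is equivalent to*

$$2\dot w=\Omega+2v(e-p\gamma)+\mu. \tag{6}$$

*Conversely, a smooth feasible profile satisfying (5) with $\mu=0$ is stationary.*

*Proof.* Equation (4) reads

$$2\dot w=W_v+\psi+\mu,\qquad \dot\psi=-(2wG'+W_s).$$

Thus $2\ddot v=f+\mu$, with $f$ continuous on $[0,T]$. At a contact with $\underline v$ in $(0,T)$, the sign of $\mu$ permits only a downward jump of $\dot v$. Feasibility requires $\dot v(t^-)\le0\le\dot v(t^+)$, so both limits vanish. The same holds at $\bar v$. Since $2\ddot v=f$ between contacts, $\dot v$ is Lipschitz, and the claims about $\mu$ follow.

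Define $\lambda=w^2-2wG-W-v\psi$. Differentiation gives

$$\dot\lambda=\dot v(2\dot w-W_v-\psi)-v(\dot\psi+2wG'+W_s)=0 .$$

Eliminating $\psi$ yields (6), and hence (5). For the converse, define $\psi$ from the constant $\lambda$. Then (6) gives $2\dot w=W_v+\psi$, and the displayed identity gives the equation for $\dot\psi$. ∎

Call $h\in H_0^1$ a *critical direction* if $\int h=0$ and $\mu h=0$ almost everywhere. Associate with it

$$x(t)=\int_0^th,\qquad \zeta=h-\frac{\dot v}{v}\,x=v\,\frac{d}{dt}\frac xv .$$

Then $\zeta\in H_0^1$, and $\zeta\equiv0$ only if $h\equiv0$.

**Lemma 3.** *For a critical direction at a stationary point,*

$$\tfrac12J_0''(v)[h,h]=Q:=\int_0^T\big((\dot\zeta-\gamma\zeta)^2+q\zeta^2\big)dt,\qquad q=K+\tfrac12p^2-\tfrac32B-e. \tag{7}$$

*Proof.* First let $v$ be any smooth positive profile and let $x\in C_c^\infty(0,T)$. Reparametrize time by $s_\rho(t-\rho x(t)/v(t))=s(t)$. Then

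$$s_\rho=s+\rho x+\tfrac12\rho^2X+O(\rho^3),\qquad X=\frac{d}{dt}\frac{x^2}{v}.$$

So the coefficient of $\rho^2$ in the cost is $\frac12J_0''(v)[h,h]+\frac12J_0'(v)\dot X$.

We compute this coefficient a second way. Put $\eta=\zeta/v$. At the position $s(t)$, the new time element, velocity and acceleration are

$$(1-\rho\eta)\,dt,\qquad \frac{v}{1-\rho\eta},\qquad \frac{\dot v}{(1-\rho\eta)^2}+\frac{\rho v\dot\eta}{(1-\rho\eta)^3}.$$

The coefficient is therefore the integral of

$$6\dot v^2\eta^2+8v\dot v\eta\dot\eta+v^2\dot\eta^2+2G(\dot v\eta^2+2v\eta\dot\eta)+(K+2e)\zeta^2 .$$

Since $v\dot\eta=\dot\zeta-(p-\gamma)\zeta$, this expression equals $(\dot\zeta-\gamma\zeta)^2+6p\zeta\dot\zeta+(K+2e-p^2)\zeta^2$. Integrating by parts,

$$\tfrac12J_0''(v)[h,h]+\tfrac12\int(W_v+\psi-2\dot w)\dot X=\int(\dot\zeta-\gamma\zeta)^2+(K+2e-p^2-3\dot p)\zeta^2,$$

where $\psi$ is any primitive of $-(2wG'+W_s)$. By density, this holds for positive $v\in H^2$ and $x\in H_0^2$.

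At a stationary point, the integral on the left is $-\int\mu\dot X$. The $H^1$ function $X=2xh/v-x^2\dot v/v^2$ vanishes almost everywhere on $\{\mu\ne0\}$, and therefore so does $\dot X$. Finally, $\mu\zeta=0$, so substituting (5) gives (7). ∎

### B. From Local to Global Optimality

We use Szulkin's mountain pass theorem [7, Theorem 3.2] in the following form. Let $J$ be $C^1$ on a Banach space and let $\mathcal F$ be closed and convex. Assume the Palais–Smale condition: a sequence $v^j\in\mathcal F$ has a convergent subsequence whenever its cost converges and $J'(v^j)(\tilde v-v^j)\ge-o(1)\|\tilde v-v^j\|$ uniformly in $\tilde v\in\mathcal F$. Suppose that $J\ge J(v)+a$, with $a>0$, on the feasible part of a sphere about $v\in\mathcal F$. Suppose also that a feasible point outside the closed ball costs at most $J(v)$. Then some stationary point costs at least $J(v)+a$.

**Lemma 4.** *Fix a road and a trip. Suppose that $Q>0$ for every nonzero critical direction at every stationary point of $J_0$. Then $J_\tau$ has exactly one stationary point for $\tau=0$ and for all sufficiently small $\tau=T/N$. As $\tau\to0$, these points converge in $H^1$ to that of $J_0$.*

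*Proof. Compactness.* Every $\tilde v\in\mathcal F_0$ is an $H^1$ limit of profiles $\tilde v^\tau\in\mathcal F_\tau$: interpolate, then correct the distance by a small bump where no bound is active. For feasible $v$,

$$J_\tau'(v)h=2\int(\dot v+G(\hat s))\dot h+O\big((1+\|\dot v\|_2)\|h\|_\infty\big).$$

Testing with $h=\tilde v^\tau-v$ for one fixed $\tilde v$ bounds the stationary points in $H^1$, uniformly for small $\tau$.

Let $v^j$ be stationary for steps $\tau_j\to0$, where $\tau_j=0$ is allowed. A subsequence converges weakly and uniformly to some $v\in\mathcal F_0$. Testing with $h^j=v^{\tau_j}-v^j$, where $v^{\tau_j}$ approximates $v$ as above, gives $\|\dot h^j\|_2^2\le o(1)$. So the convergence is strong and $v$ is stationary. The same test proves the Palais–Smale condition for $\tau=0$. For $\tau>0$, the feasible set is compact.

Along the subsequence, testing (4) with a bump where $v$ meets neither bound gives $\kappa_j\to\kappa$. Consequently, $\mu_j\to\mu$ as distributions. Near any given time, the measures $\mu_j$ eventually all have one sign. Hence $|\mu_j|\to|\mu|$ against continuous functions of compact support.

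*Quadratic growth.* We claim that, for $\tau=0$ and for small $\tau$, the cost grows at least quadratically on $\mathcal F_\tau$ near each stationary point. Otherwise, Taylor's formula gives a sequence $v^j$ as above and feasible points $v^j+\rho_jh^j$, with $\rho_j\downarrow0$ and $\|\dot h^j\|_2=1$, such that

$$\rho_j^{-1}J_{\tau_j}'(v^j)h^j+\tfrac12J_{\tau_j}''(v^j)[h^j,h^j]\le o(1).$$

The first term equals $\rho_j^{-1}\int|h^j|\,d|\mu_j|$, and the second is bounded. Thus a weak limit $h$ of the $h^j$ is a critical direction.

The second term is $\|\dot h^j\|_2^2$ plus terms that converge along the subsequence. Therefore

$$1-\|\dot h\|_2^2+\tfrac12J_0''(v)[h,h]\le0 .$$

Since $\|\dot h\|_2\le1$, this is impossible both for $h=0$ and for $h\ne0$.

*Uniqueness.* For each such $\tau$, the stationary set is compact and nonempty. Choose an element of largest cost. If there were a second element, quadratic growth and the mountain pass theorem would give one of still larger cost. Convergence follows from the first step. ∎

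### C. An Estimate That Is Uniform in the Trip

The coefficient $q$ can be very negative when the trip forces hard braking. Following Legendre's classical method, we add an exact derivative to the integrand of $Q$.

Work on an interval where $\mu=0$. Put $A=(p^2+B)/2$ and $r=pe-\gamma(K-B)$. From (5) and $v\,dB/dv=2(K-B)$,

$$\dot p=A-p^2+e,\qquad \dot A=p(K-A)+r,\qquad \dot\Omega=2K\dot v+2v\big(pe+\gamma(B-A)\big). \tag{8}$$

Given $\zeta$, let $x$ be any solution of $\dot x=\zeta+(p-\gamma)x$. The function $x$ of Section IV-A is one such solution. Define

$$y=\zeta+px,\qquad z=\dot\zeta-\gamma\zeta+p\zeta+Ax,\qquad S=p\zeta^2+2Ax\zeta+pAx^2 .$$

Then (8) gives

$$\dot x=y-\gamma x,\qquad \dot y=z+\gamma y+(e-2p\gamma)x, \tag{9}$$

$$(\dot\zeta-\gamma\zeta)^2+q\zeta^2+\dot S=z^2+Ky^2+\mathcal R, \tag{10}$$

$$\mathcal R=2p\gamma\zeta^2+r(2xy-px^2)+A(e-2p\gamma)x^2 .$$

To check (10), subtract $z^2$ from both sides. On each side, the coefficients of $\zeta^2$, $2x\zeta$ and $x^2$ are then $K+2p\gamma$, $pK+r$ and $p^2K+pr+A(e-2p\gamma)$.

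Set

$$k=\sqrt{K(\bar v)}/\bar v,\qquad \delta=1/200,\qquad \bar\gamma=\Gamma/v .$$

Note that $\sigma\le k$ and that $K(v)\ge k^2v^2$ for $v\le\bar v$.

Call a velocity in $[\underline v,\bar v]$ *fast* if $B>\delta kv\sqrt K$. The function $v^2B-\delta kv^3\sqrt K$ has derivative at least $2vK-4\delta kv^2\sqrt K>0$. It thus has at most one zero $v_*$ in $[\underline v,\bar v]$. When $v_*$ exists, the fast velocities are exactly those above it.

We write $Q_I$ for the integral (7) restricted to $I$.

**Lemma 5.** *There is an absolute constant $\varepsilon\in(0,\delta)$ with the following property. Let $\Gamma\le\varepsilon k\underline v^2$, let $v$ be stationary, and let $I=(t_1,t_2)$ be an interval on which $v$ is fast and $\mu=0$. Then $w$ increases on $I$. If moreover $w\le\Gamma$ on $I$, then:*

1. *$\Omega(t)\le2\Omega(t')$ for $t_1\le t'\le t\le t_2$.*
2. *If $\zeta(t_1)=x(t_1)=0$, then $Q_I+S(t_2)\ge\frac34E$, where $E=\int_I(\dot y^2+Ky^2)$.*
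3. *In the situation of part 2, $S(t_2)\le\frac12E$ if $\zeta(t_2)=0$ or $v(t_2)=v_*$.*

*Proof.* Below, $C$ denotes absolute constants, and $\varepsilon$ is decreased finitely many times. Put $\omega^2=p^2+B$. On $I$,

$$|\gamma|\le\bar\gamma\le\varepsilon k\underline v,\qquad |e|\le kv\bar\gamma,\qquad \delta k^2v^2\le B\le\omega^2 .$$

*Duration.* By (6), $\dot w\ge\Omega/4>0$. The weighted arithmetic–geometric mean inequality gives

$$\Omega\ge w^2/v+\delta k^2v^3\ge\delta^{1/4}k^{1/2}|w|^{3/2}.$$

Hence a subinterval on which $\Omega\ge\Omega_0$ has length at most

$$\int_{\mathbb R}\frac{4\,dw}{\max(\Omega_0,\ \delta^{1/4}k^{1/2}|w|^{3/2})}=24\,\delta^{-1/6}(k\Omega_0)^{-1/3}. \tag{11}$$

Taking $\Omega_0=\delta k^2(\inf_Iv)^3$, we obtain

$$|I|\le\frac{24}{\sqrt\delta\,k\inf_Iv},\qquad \int_I\bar\gamma\le C\varepsilon. \tag{12}$$

*Part 1.* Assume from now on that $w\le\Gamma$. Then $\dot v\le2\Gamma$, and $\dot v>0$ is possible only where $|w|\le\Gamma$. By (8), $\dot\Omega/\Omega\le2K\dot v_+/\Omega+C\bar\gamma$. Since $\Omega\ge\delta kv^2\sqrt K$,

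$$\int_I\frac{2K\dot v_+}{\Omega}\,dt\le\int_{|w|\le\Gamma}\frac{16K\Gamma}{\Omega^2}\,dw\le\frac{32\varepsilon^2}{\delta^2}.$$

Together with (12), this proves part 1. Likewise, $\dot v/v\le2\bar\gamma$ gives $v(t)\le2v(t')$, and therefore $K(v(t))\le4K(v(t'))$.

*Part 2.* We have $y(t_1)=0$. By (9) and (12),

$$x(t)^2\le2\Big(\int_{t_1}^t|y|\Big)^2. \tag{13}$$

The Cauchy–Schwarz inequality now gives

$$y^2\le(t-t_1)E,\qquad x^2\le(t-t_1)^3E,\qquad Kx^2\le8(t-t_1)E .$$

By part 1, we may apply (11) on $(t_1,t)$ with $\Omega_0=\Omega(t)/2$. This yields $\omega^2(t-t_1)^3\le C/(kv)$. Consequently,

$$U:=y^2+(\omega^2+K)x^2\le\frac{CE}{k\underline v}. \tag{14}$$

Let $l=\max(-\lambda,0)$. Then $|K-B|\le K+l/v^2$ and $l/v^2\le B$. Estimating $\mathcal R$ term by term,

$$|\mathcal R|\le C\bar\gamma\big(|p|+kv+\sqrt l/v\big)U+2\bar\gamma\sqrt U\sqrt{Ky^2}. \tag{15}$$

Each of $\bar\gamma|p|$, $\bar\gamma kv$ and $\bar\gamma\sqrt l/v$ has integral at most $C\Gamma/\underline v\le C\varepsilon k\underline v$.

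- For the first, use $|p|\le-\dot v/v+5\bar\gamma$ and (12).
- For the second, use $\bar\gamma kv=k\Gamma$ and (12).
- For the third, $v\Omega\ge w^2+l$ gives $\int_I(\sqrt l/v)\,dt\le\int_{\mathbb R}4\sqrt l\,(w^2+l)^{-1}dw=4\pi$ when $l>0$.

By (12), (14) and Cauchy–Schwarz, the last term of (15) has integral at most $C\varepsilon E$. Hence $\int_I|\mathcal R|\le C\varepsilon E$.

Also, (9) gives $\int_I(z-\dot y)^2\le C\int_I\bar\gamma^2U\le C\varepsilon^2E$. Integrating (10), we find $Q_I+S(t_2)\ge(1-C\varepsilon)E$, which proves part 2.

*Part 3.* All quantities are now evaluated at $t_2$, where $p\le\bar\gamma\le\sqrt B$. If $\zeta=0$, then $S=pAx^2\le\bar\gamma U\le C\varepsilon E$.

Suppose instead that $v=v_*$, so that $B=\delta kv_*\sqrt K$. If $p^2>B$, then $p<0$ and $0<A<p^2$, which gives $S\le0$. If $p^2\le B$, then

$$S=py^2+(B-p^2)\big(xy-\tfrac12px^2\big)\le\tfrac32\sqrt B\,y^2+B^{3/2}x^2 .$$

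Since $v\ge v_*$ on $I$, we have $y^2=2\int_Iy\dot y\le E/\sqrt K$. By (13), we also have $x^2\le2|I|E/K$. Using (12) and $kv_*\le\sqrt K$, we conclude that

$$S\le\big(\tfrac32\sqrt\delta+48\delta\big)E\le\tfrac12E .\qquad∎$$

This proof uses the road only through (5) and the bounds on $|\gamma|$ and $|e|$. These are preserved when time is reversed and $p,\gamma,w,x,S$ change sign. Lemma 5 therefore has a mirror image for intervals on which $w\ge-\Gamma$.

### D. The Uniqueness Theorem

Define the dimensionless scale

$$\Phi=\frac{k\underline v^2}{g}=\frac{\underline v^2}{mg\,\bar v}\sqrt{\frac{\beta_0+3\beta_1\sigma_d\bar v+6\beta_2\sigma_d^2\bar v^2}{\beta_2}}. \tag{16}$$

**Theorem 2.** *There is an absolute constant $\varepsilon>0$ such that the following holds under the assumptions of Section II. Suppose that a road and a trip satisfy either*

$$\text{(a)}\quad \|\phi\|_\infty\le\varepsilon\Phi$$

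*or*

$$\text{(b)}\quad 6\beta_1\sigma_dV^2\big(V-\max(v_o,v_f)\big)>5\beta_2m^2g^2\|\phi\|_\infty^2+\beta_0\bar v^2 .$$

*Then problem (1) has exactly one stationary point, which is its global minimizer. There is also $\tau_0>0$, depending on the problem data, such that the same is true of the Euler problem for $\tau=T/N\le\tau_0$. The discrete minimizers converge in $H^1$ to the continuous one.*

*Proof.* By Lemma 4, it suffices to show that $Q>0$ for a nonzero critical direction at a stationary point.

*Case (a).* Take $\varepsilon$ from Lemma 5. Since $|e|\le\varepsilon K$, we have $q>0$ wherever $B\le4\delta K$. This includes all times at which $v$ is not fast.

Let $Z=\{t:\zeta(t)=\dot v(t)=0\}$. The integrand of $Q$ vanishes almost everywhere on $Z$, and $\mu=0$ almost everywhere off $Z$. It remains to treat each component $I=(t_1,t_2)$ of the open set

$$\{t\in(0,T)\setminus Z:\ v(t)\text{ is fast}\}.$$

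An endpoint in $(0,T)$ either lies in $Z$ or has $v=v_*$. Thus $t_2<T$ implies $\dot v(t_2)\le0$, and hence $w\le\Gamma$ on $I$, because $w$ increases. Similarly, $t_1>0$ implies $w\ge-\Gamma$ on $I$. The following cases are exhaustive.

1. *$t_2<T$ and $t_1\in Z\cup\{0\}$.* Choose $x$ with $x(t_1)=0$. Parts 2 and 3 of Lemma 5 give $Q_I\ge E/4$.
2. *$t_1>0$ and $t_2\in Z\cup\{T\}$.* The mirror image gives the same bound.
3. *$I=(0,T)$.* Take $x=\int_0^th$, which vanishes at both ends. Split $I$ into an initial part with $w\le0$ and a final part with $w\ge0$, either of which may be empty. Apply part 2 to the first and its mirror image to the second. The terms $S$ cancel, so $Q_I\ge3E/4$.
4. *Both endpoints lie in $(0,T)$ and have $v=v_*$.* Then $|w|\le\Gamma$ on $I$. Part 1 gives
$$B\le\frac{\Omega}{v}\le\frac{2\Omega(t_1)}{v_*}\le2(\varepsilon^2+\delta)K(v_*)\le4\delta K,$$
so $q>0$ on $I$.

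In the first three cases, $E=0$ forces $y=x=\zeta=0$. Hence $Q_I\ge0$ in all cases, with equality only if $\zeta$ vanishes on $I$. Summing gives $Q>0$.

*Case (b).* Put $v_e=\max(v_o,v_f)$ and $\vartheta=(1-v_e/v)_+$. Then $\vartheta$ vanishes at both ends of the trip, and $\vartheta\mu\ge0$. Multiply (6) by $v\vartheta$ and integrate by parts:

$$\lambda\int\vartheta\ge\int_{\{v>v_e\}}\Big[(2+\vartheta)w^2-2(1+\vartheta)wG+\vartheta\big(bv^2+2cv^3+3\sigma^2v^4+2\sigma Gv^2\big)\Big].$$

The first two terms in the bracket sum to at least $-\frac43G^2$, and $3\sigma^2v^4+2\sigma Gv^2\ge-\frac13G^2$. Jensen's inequality for the convex function $v^2(v-v_e)_+$, followed by (b), gives

$$\lambda\int\vartheta\ge T\big(2cV^2(V-v_e)-\tfrac53\Gamma^2\big)>\tfrac13Tb\bar v^2 .$$

Since $0\le\vartheta\le1$, it follows that $3\lambda>b\bar v^2$. Adding the derivative of $\sigma v\zeta^2$ to the integrand of (7), we obtain

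$$Q=\int(\dot\zeta-\gamma\zeta+\sigma v\zeta)^2+\tfrac12\Big((p+\sigma v)^2-b+\frac{3\lambda}{v^2}\Big)\zeta^2>0 .\qquad∎$$

**Remark 1.** The constant $\lambda$ is the multiplier of the trip time. In case (b) it is large enough for the Lagrangian to be convex in kinetic energy as a function of position, the variables used in relaxations such as [4]. Case (a) allows either sign of $\lambda$. For example, the second construction of Section V has $\phi\equiv0$ and $\lambda<0$ at $\theta=0$.

**Remark 2.** By Theorem 1, $\tau_0$ cannot be chosen from the vehicle, the velocity bounds and a $C^2$ bound on the road alone.

## V. SHARPNESS OF THE THRESHOLD

The scale (16) cannot be improved by more than an absolute factor.

**Theorem 3.** *There is an absolute constant $M$ with the following property. For all vehicle parameters and velocity bounds as in Section II, there are a smooth road with $\|\phi\|_\infty\le M\Phi$ and a trip for which problem (1) has at least two global minimizers.*

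*Proof.* We construct two families to which Lemma 1 applies, shifting the origin of time for convenience. By Lemma 3, $Q<0$ shows that an interior stationary point is not a minimizer.

*A valley.* Fix $V\in(\underline v,\bar v)$ and $n=\frac32\sqrt{K(V)}$. On $[-T/2,T/2]$, take $s=Vt$ and

$$G^\theta(s)=\sigma V^2+\theta nV\tanh\frac{\theta ns}{2V}. \tag{17}$$

Here $p=\gamma$ and $2\dot p=\theta^2n^2-(p-\sigma V)^2$. This is (5) with $\mu=0$, provided that $\lambda$ is chosen so that $B=\theta^2n^2-\sigma^2V^2$. The constant profile is thus stationary.

For $\theta=1$ we have $\zeta=h$, and integration by parts gives

$$Q=\int\dot\zeta^2+(K+2e-2\dot p)\zeta^2 .$$

On the whole line, $\zeta=\operatorname{sech}^2(nt/2)$ yields

$$Q=\big(K+2\sigma^2V^2-\tfrac35n^2\big)\int\zeta^2\le\big(\tfrac43-\tfrac{27}{20}\big)K\int\zeta^2<0 .$$

Compactly supported functions of mean zero are dense in $H^1(\mathbb R)$. So for large $T$ there is a critical direction with $Q<0$. Since $|G^\theta|\le2V\sqrt{K(V)}\le2k\bar v^2$, this proves the theorem when $\bar v/\underline v$ is below any fixed constant.

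*A forced slowdown.* Now let $\bar v/\underline v$ be large. The ratio $\Gamma/(k\underline v^2)$ does not depend on the units of length and time. Choose them so that $\underline v=\frac12$ and $K(\bar v)=1/\bar v$. Then $k=\bar v^{-3/2}$ and $b,c,\sigma^2\le1/\bar v$. All limits below are as $\bar v\to\infty$, and they are uniform in the vehicle.

Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and a constant $M_1$ to be chosen. Solve (5) with

$$\mu=0,\qquad\lambda=-4,\qquad G=\theta M_1k\chi(t),\qquad (s,v,p)(0)=(0,1,0).$$

Expressing $G$ as a function of $s$ defines the road $G^\theta$, and $G^0=0$. For $t\le0$, the solution does not depend on $\theta$. On $[0,1]$, continuous dependence gives

$$v\to1+t^2,\qquad p\to\frac{2t}{1+t^2},\qquad B\to\frac4{(1+t^2)^2},\qquad\Omega\to4 .$$

Outside $[0,1]$, (6) and (8) reduce to $2\ddot v=\Omega$ and $\dot\Omega=2K\dot v$. Moving away from $[0,1]$, the velocity therefore increases, and $3\le\Omega\le7$ as long as $v\le\bar v$. With $\Delta=\sqrt{\bar v}/2$, the solution is thus an interior stationary point on $[-\Delta,1+\Delta]$.

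For $\theta=1$, define $x$ on $[0,1]$ by $\dot x=-\gamma x$ and $x(0)=1$. On each outer interval, join $x$ to zero by a cubic with zero slope at both ends. Then $h=\dot x$ is critical, and $S$ vanishes at both ends of the trip. We compute $Q$ from the right side of (10).

The outer intervals contribute

$$\int(\ddot x^2+K\dot x^2)\le C\big(\Delta^{-3}+(\bar v\Delta)^{-1}\big)\le C_1k,$$

where $C_1$ is absolute. On $[0,1]$ we have $y=0$, $z=O(M_1k)$ and

$$\mathcal R=\big[\gamma p(p^2-2B+K)+e(A-p^2)\big]x^2 .$$

Since $e=o(k)$,

$$Q\le k\big(C_1-M_1C_2+o(1)\big),\qquad C_2=\int_0^1\chi(t)\,\frac{8t(2-t^2)}{(1+t^2)^4}\,dt>0 .$$

Choose $M_1=2C_1/C_2$. Then $Q<0$ once $\bar v/\underline v$ exceeds an absolute constant, while $|G^\theta|\le4M_1k\underline v^2$. The two constructions together cover all velocity ratios. ∎

## VI. NUMERICAL EXAMPLES

### A. Heavy-Duty Vehicle

Table II of [1] has $m=15950$, $\sigma_d=3.1246$ and $(\beta_0,\beta_1,\beta_2)=(0.292,\ 1.005,\ 2.652\cdot10^{-4})$ in SI units, with velocities between 60 and 80 km/h. These values give $\Phi\approx0.072$.

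With $V=17$ m/s, the valleys (17) satisfy $\|\phi\|_\infty<0.135$, and one of them carries a trip with two global minimizers. The road used in [1] has $\|\phi\|_\infty\approx0.20$. No bound on $\|\phi\|_\infty$ alone can therefore certify that example. We make no claim about the uniqueness of its particular solution.

### B. Passenger Car

Take the illustrative values $m=1500$, $\sigma_d=0.4$, $(\beta_0,\beta_1,\beta_2)=(0.3,\ 1,\ 5\cdot10^{-4})$ and $\bar v=36$, in SI units. Let $v_o=v_f=10$, $V=20$ and $0<\underline v\le10$. Then condition (b) holds whenever $\|\phi\|_\infty\le0.13$. Every such trip has a single stationary point in continuous time, whatever its length and the road curvature.

## VII. CONCLUSIONS

The curvature condition of [1] does not guarantee a unique solution. With Ohmic losses and a positive lower velocity bound, the critical size of $\|\phi\|_\infty$ for uniqueness on all continuous-time trips lies between $\varepsilon\Phi$ and $M\Phi$. Below $\varepsilon\Phi$, every stationary point is the global minimizer, and this persists under sufficiently fine Euler discretization.

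The value of $\varepsilon$ that our proof yields is too small for numerical use, so condition (b) is the practical test. Finding the best constants, and an explicit bound for $\tau_0$, remains open.
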